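\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\ZZ}{\mathbb Z}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\tc}{\tilde c}
\allowdisplaybreaks

\begin{document}

\title[Loss and processor-sharing queues with random resetting]
{Loss and processor-sharing queues with random resetting: a complexity dichotomy under the exponential time hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider queues that serve all admitted jobs simultaneously, with an admission probability $a_n$ and a per-job speed $\phi_n$ depending on the number $n$ of jobs present. The Erlang loss queue, the infinite-server queue and multi-server processor sharing are examples. Without resetting, every stable queue of this kind has a product-form stationary distribution. Assuming the exponential time hypothesis (ETH), we determine which of them remain solvable in polynomial time when the system is emptied at Poisson times.

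The queue and the resetting rate are fixed and rational. The input consists of a hyperexponential service law with rates in $[1,2]$, an arrival rate in a fixed interval, and the number of digits required. Let $d$ be the last level at which $1/\phi_n$ or $a_n/\phi_n$ fails to be affine in $n$. If $d<\infty$, we compute the stationary queue-length distribution in polynomial time of degree $O(d)$. Under ETH, a degree of order $d$ is necessary once $d$ exceeds an absolute constant, and no polynomial-time algorithm exists if $d=\infty$. The lower bounds hold already for the probability of an empty system. For the Erlang loss queue with $r$ servers, $r$ large, the blocking probability with resetting likewise needs degree $\Theta(r)$ under ETH.
\end{abstract}

\maketitle

\section{Introduction}

In this paper we ask which of the classical solvable queues remain solvable when they are emptied at random times. Huang, Pang, Stuhl and Suhov \cite{HPSS} found explicit stationary distributions for the M/M/$r$ and M/M/1+M queues with Poisson resetting. For models with general service times they obtained operator series. They then asked under what conditions a Markov model with resetting has an explicit stationary distribution. We answer a computational form of this question for a class in which, without resetting, the answer is always positive.

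The class consists of what we call \emph{sharing queues}. When $n$ jobs are present, a Poisson arrival is admitted with probability $a_n$, and each job is served at speed $\phi_n$. Without resetting, the stationary queue length has a product form that involves the service law only through its mean. Erlang's loss formula is the best known case. With exponential service and resetting, the class contains the queue-length processes of both Markovian models of \cite{HPSS}. We allow the service law to be a finite mixture of exponentials with rates in $[1,2]$. We regard a queue as solvable if its stationary probabilities can be computed in time polynomial in the length of the input and in the number of digits required.

The answer depends on a single integer. The \emph{depth} $d$ of the queue is the last level at which one of the sequences $1/\phi_n$ and $a_n/\phi_n$ fails to be affine. If $d<\infty$, we give a polynomial-time algorithm of degree $O(d)$. Conversely, if affinity fails at a level $n\ge4$, then the probability of an empty system can be used to count the cliques of size $n-1$ in an arbitrary graph. Both statements are unconditional and hold for every fixed rational resetting rate. Under the exponential time hypothesis (ETH), they imply that the optimal degree is of order $d$ for large $d$. They also imply that a sharing queue of infinite capacity is solvable if and only if
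\begin{equation}\label{eq:solvable}
\phi_n=\frac1{\alpha+\beta n},\qquad a_n=\frac{\alpha'+\beta'n}{\alpha+\beta n}
\qquad\text{for all large }n,
\end{equation}
for some constants $\alpha,\beta,\alpha',\beta'$; see Theorem~\ref{thm:main}.

We next consider the blocking probability of the Erlang loss queue with $r$ servers. Without resetting it takes $O(r)$ arithmetic operations to compute from the offered load. With resetting we prove, under ETH, that the degree of the running time must grow linearly in $r$; see Theorem~\ref{thm:erlang}. So, under ETH, Erlang's formula has no extension to resetting and general service times that can be evaluated in polynomial time.

The lower bounds come from the Taylor coefficients of the stationary distribution in the arrival rate. These are rational functions of the service rates, with poles where a set of jobs has zero total exit rate. We compute a multiple residue of such a function. It is a product over steps in which one job is replaced by two, or two by one, and each step contributes a second difference of the coefficients of the queue (Lemma~\ref{lem:split}). Where this difference is nonzero, a step acts as an addition gate on the service rates, and a chain of such gates checks a clique. The poles lie at negative rates, and we reach them from rates in $[1,2]$ by exact interpolation.

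These bounds concern exact formulas and high-precision evaluation. They do not conflict with simulation, whose cost is polynomial in the reciprocal of the error.

\medskip
{\it A review of the literature.}
The insensitivity of Erlang's formula was proved by Sevastyanov \cite{Sev}; for state-dependent sharing see \cite{Cohen,Kelly,Zachary}. Davis, Massey and Whitt \cite{DMW} showed that the nonstationary loss model is sensitive to the service law. Sensitivity does not by itself prevent an explicit solution, as the time-dependent M/G/$\infty$ queue shows.

Exact results with resetting, also called clearing, disasters or catastrophes, have been obtained one model at a time. Besides \cite{HPSS}, we mention the M/M/1 queue \cite{KA}, the M/G/1 workload \cite{BPS}, single-server processor sharing \cite{LL}, and L\'evy processes with general reset maps \cite{PV}. Our algorithm uses the time change that turns processor sharing into a branching process; see Grishechkin \cite{Gri}. We combine it with a finite-rank correction and Chebyshev approximation.

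The closest hardness results known to us concern networks. Louth, Mitzenmacher and Kelly \cite{LMK} proved that computing blocking probabilities in loss networks is \#P-complete. Papadimitriou and Tsitsiklis \cite{PT} proved that optimal network control is complete for exponential time. There the hard instance is written into the network, whereas here there is one fixed station and the instance is written into the service law. Our proof uses light-traffic expansions, as in Reiman and Simon \cite{RS}, and reduction by interpolation, as in Valiant \cite{Val}. Isolating one hard term of a large sum is in the spirit of Curticapean, Dell and Marx \cite{CDM}. One nonvanishing statement rests on a theorem of Duchamp and Thibon \cite{DT} on free Lie algebras.

\medskip
{\it Organization of the paper.}
Section~\ref{sec:model} contains the model, the two theorems and a series for the stationary distribution. The algorithm is given in Section~\ref{sec:upper} and the general lower bound in Section~\ref{sec:lower}. Section~\ref{sec:erlang} treats the Erlang loss queue. Two auxiliary lemmas are proved in the Appendix, Section~\ref{sec:app}.

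\section{Sharing queues with random resetting}\label{sec:model}

A sharing queue has a capacity $N\in\{1,2,\dots\}\cup\{\infty\}$, rational admission probabilities $a_n\in(0,1]$ for $0\le n<N$, and rational speeds $\phi_n>0$ for $1\le n\le N$. We put $\phi_0=1$, and $a_N=0$ if $N<\infty$. Jobs arrive at rate $\lambda$. With probability $p_i>0$, $1\le i\le m$, a job has type $i$ and an exponential service requirement of rate $\mu_i$. All jobs are removed at the points of an independent Poisson process of rational rate $\kappa>0$.

The numbers $s=(s_1,\dots,s_m)$ of jobs of each type form a continuous-time Markov chain. At level $n=|s|=s_1+\dots+s_m$ its transitions are
\[
\begin{matrix}
s&\to&s+e_i&\text{rate}&\lambda a_np_i&\text{(arrival),}\\
s&\to&s-e_i&\text{rate}&\phi_ns_i\mu_i&\text{(departure),}\\
s&\to&0&\text{rate}&\kappa&\text{(resetting).}
\end{matrix}
\]
Resetting makes the chain positive recurrent. Let $\pi_j$ be the stationary probability of level $j$. For comparison, a stable queue with $\kappa=0$ has $\pi_j$ proportional to $\big(\lambda\sum_ip_i/\mu_i\big)^j\prod_{n=1}^ja_{n-1}/(n\phi_n)$.

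\subsection{Main results}
Put
\[
b_n=a_n/\phi_n,\qquad c_n=\kappa/\phi_n .
\]
A level $n$ with $2\le n<N$ is a \emph{bend} if
\[
b_{n+1}-2b_n+b_{n-1}\ne0\qquad\text{or}\qquad c_{n+1}-2c_n+c_{n-1}\ne0 .
\]
The \emph{depth} $d$ is the supremum of the bends, with $d=1$ if there are none. If $d<\infty$, then $b_n$ and $c_n$ are affine for $d\le n\le N$.

Fix the queue, the rate $\kappa$, and an interval $I=[\lambda_1,\lambda_2]$ with $0<\lambda_1<\lambda_2<\infty$. By \emph{computing $\pi_j$} we mean the following problem. The input is an integer $L$, a level $j\le\min(L,N)$, and rational numbers
\[
\lambda\in I,\qquad p_1,\dots,p_m,\qquad \mu_1,\dots,\mu_m\in[1,2]
\]
of total bit length at most $L$. The output is a rational number within $2^{-L}$ of $\pi_j$. Time is counted in bit operations, as a function of $L$.

Algorithms and implied constants may depend on the queue, on $\kappa$, on $I$, and on the bend under discussion. An \emph{absolute} constant depends on none of these. ETH is the assertion that, for some $\epsilon>0$, 3-SAT with $\ell$ variables cannot be decided in time $O(2^{\epsilon\ell})$.

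\begin{theorem}\label{thm:main}
There are absolute constants $C,\delta,n_0>0$ such that the following holds for every sharing queue, every rational $\kappa>0$ and every interval $I$ as above.
\begin{itemize}
\item[(i)] If $d<\infty$, then $\pi_j$ can be computed in time $O(L^{Cd})$.
\item[(ii)] If $n\ge4$ is a bend, then the cliques of size $n-1$ in a graph with $v$ vertices can be counted in time $O(v^C)$, using an oracle that computes $\pi_0$ on inputs with $L=O(v^C)$.
\item[(iii)] Assume ETH. If $n\ge n_0$ is a bend, then $\pi_0$ cannot be computed in time $O(L^{\delta n})$.
\end{itemize}
Consequently, under ETH, the stationary distribution can be computed in polynomial time if and only if $N<\infty$ or \eqref{eq:solvable} holds.
\end{theorem}

\begin{theorem}\label{thm:erlang}
Consider the Erlang loss queue with $r$ servers, that is, $N=r$, $\phi_n=1$, and $a_n=1$ for $n<r$. There are absolute constants $C,\delta,r_0>0$ such that, for every rational $\kappa>0$ and every $I$, the blocking probability $\pi_r$ can be computed in time $O(L^{Cr})$. If ETH holds and $r\ge r_0$, it cannot be computed in time $O(L^{\delta r})$.
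\end{theorem}

\begin{example}
The infinite-server queue and single-server processor sharing have depth $1$. Processor sharing with $r$ servers, where $a_n=1$ and $\phi_n=\min(1,r/n)$, has depth $r$. The Erlang loss queue with $r\ge2$ servers has depth $r-1$. The infinite-server queue with discouraged arrivals, $a_n=1/(n+1)$, has infinite depth.
\end{example}

\begin{remark}
For $m=1$, processor sharing with $r$ servers has the same queue-length process as the M/M/$r$ queue. The choice $a_n=1$, $\phi_n=(1+(n-1)\eta)/n$ gives that of the M/M/1+M queue in which $\eta$ is the ratio of the abandonment rate to the service rate. Both are solved in \cite{HPSS}. The second sharing queue has infinite depth unless $\eta=0$ or $\eta=1$, which are the M/M/1 and M/M/$\infty$ cases. For $m>1$, sharing queues differ from first-come first-served queues, and we make no claim about the latter.
\end{remark}

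\subsection{Stationary distribution}
We expand $\pi_j$ over the histories of labelled jobs. Let $J$ be a finite set of jobs. From now on $\mu=(\mu_i)_{i\in J}$ also denotes a vector of rates attached to these jobs, and $\mu(B)=\sum_{i\in B}\mu_i$. For $B\subset J$ with $|B|\le N$ and a variable $x$, put
\[
E(B)=c_{|B|}+x\,b_{|B|}+\mu(B).
\]
A \emph{history} of $J$ is a sequence $\emptyset=H_0,H_1,\dots,H_t$ of such sets with $|H_t|=j$, in which one job enters or leaves at each step and every job of $J$ enters exactly once. Its weight is
\begin{equation}\label{eq:weight}
c_j\prod_{u:\,|H_{u+1}|>|H_u|}b_{|H_u|}\ \prod_{i\in J\setminus H_t}\mu_i\ \prod_{u=0}^t\frac1{E(H_u)} .
\end{equation}
Let $S_J(\mu;x)$ be the sum of these weights, and define
\begin{equation}\label{eq:R}
R_J(\mu;x)=\sum_{J'\subset J}\partial_x^{\,|J\setminus J'|}S_{J'}(\mu;x).
\end{equation}
Both are symmetric rational functions of $\mu$, and both depend on $j$. Each term of $R_J$ is a monomial divided by at most $2|J|+1$ factors $E(B)$. We write $[q]=\{1,\dots,q\}$.

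\begin{lemma}\label{lem:series}
Let $\nu=\sum_ip_i\delta_{\mu_i}$ be the law of the rate of a job. Then
\begin{equation}\label{eq:series}
\pi_j=\sum_{q\ge0}\frac{\lambda^q}{q!}\int S_{[q]}(\mu;\lambda)\,\nu^{\otimes q}(d\mu).
\end{equation}
As a function of $\lambda$, $\pi_j$ extends holomorphically to the $\kappa/4$-neighborhood of $[0,\infty)$, where $|\pi_j|\le2$. Its $q$th Taylor coefficient at $0$ is
\begin{equation}\label{eq:taylor}
A_q(\nu)=\frac1{q!}\int R_{[q]}(\mu;0)\,\nu^{\otimes q}(d\mu).
\end{equation}
\end{lemma}

\begin{proof}
In stationarity, the time since the last resetting is exponential with rate $\kappa$. Hence $\pi_j$ is the probability that the queue, started empty, is at level $j$ just before its first resetting. Suppose that a set $B$ of $n$ jobs is present, and divide all rates by $\phi_n$. The next event is an admission of type $i$, the departure of job $l$, or a resetting, with respective probabilities
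\[
\lambda b_np_i/E(B),\qquad \mu_l/E(B),\qquad c_n/E(B),
\]
where $x=\lambda$. Summing over paths, and labelling the $q$ admitted jobs in all $q!$ ways, gives \eqref{eq:series}.

In the stated neighborhood, $|\lambda|-\operatorname{Re}\lambda\le\kappa/2$. Since $\kappa b_n\le c_n$, it follows that
\[
|\lambda|b_n+\mu(B)+c_n/2\le|E(B)| .
\]
So the moduli of the above probabilities sum to at most one once the last of them is halved. The series therefore converges absolutely, with partial sums bounded by $2$. By Vitali's theorem its sum is holomorphic and may be differentiated termwise. Collecting the coefficient of $\lambda^q$ gives \eqref{eq:taylor}.
\end{proof}

\section{Queues of finite depth}\label{sec:upper}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
For a function $g$ of the state $s$, with $n=|s|$, define
\[
(\mathsf Hg)(s)=\Big(c_n+\lambda b_n+\sum_is_i\mu_i\Big)g(s)-\lambda b_n\sum_ip_i\,g(s+e_i)-\sum_is_i\mu_i\,g(s-e_i).
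\]
Let $f(s)=c_j\mathbf 1\{|s|=j\}$. We divide the proof into two steps.

\smallskip
\emph{Step 1: it suffices to compute $(\mathsf H^lf)(0)$ for $l=O(L^2)$.}
Let $\mathsf H_M$ be the restriction of the matrix $\mathsf H$ to the levels up to $\min(M,N)$, where $M\ge L$. By first-step analysis, $(\mathsf H_M^{-1}f)(0)$ is the probability that the first resetting finds the queue at level $j$ and that level $M$ has not been exceeded before then. Hence
\begin{equation}\label{eq:trunc}
\big|\pi_j-(\mathsf H_M^{-1}f)(0)\big|\le\Big(\frac{\lambda_2}{\lambda_2+\kappa}\Big)^M .
\end{equation}
The matrix $\mathsf H_M$ is self-adjoint with respect to the weights
\[
w(s)=b_0\cdots b_{|s|-1}\prod_i\frac{(\lambda p_i/\mu_i)^{s_i}}{s_i!},\qquad w(0)=1 .
\]
Since $d<\infty$, we have $\inf c_n>0$ and $b_n+c_n=O(n+1)$. Therefore $\|f\|_{\ell^2(w)}\le e^{O(L)}$. By Gershgorin's theorem, the spectrum of $\mathsf H_M$ lies in $[\sigma,\tau M]$ for some rational constants $0<\sigma<\tau$.

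Let $T_M$ be the Chebyshev polynomial of degree $M$, transferred to $[\sigma,\tau M]$ and normalized by $T_M(0)=1$. On this interval, $|T_M|\le2\exp(-2\sqrt{\sigma M/\tau})$. The polynomial $U(y)=(1-T_M(y))/y$ thus satisfies
\[
\big|(\mathsf H_M^{-1}f)(0)-(U(\mathsf H_M)f)(0)\big|\le\frac2\sigma\,e^{-2\sqrt{\sigma M/\tau}}\,\|f\|_{\ell^2(w)} .
\]
For a suitable $M=O(L^2)$, this bound and \eqref{eq:trunc} are both below $2^{-L-1}$. The coefficients of $U$ are rational and computable in polynomial time. Finally, $(\mathsf H_M^lf)(0)=(\mathsf H^lf)(0)$ for $l\le M$, because each step changes the level by at most one.

\smallskip
\emph{Step 2: exact computation of $(\mathsf H^lf)(0)$.}
Write $b_n=\beta_0+\beta_1n$ and $c_n=\gamma_0+\gamma_1n$ for $d\le n\le N$. Let $\mathsf G$ be the matrix on all of $\ZZ_+^m$ defined like $\mathsf H$, but with these affine expressions at every level. Their signs play no role below. If $N<\infty$, give $\mathsf H$ the rows of $\mathsf G$ above level $N$. This does not change $(\mathsf H^lf)(0)$, since $b_N=0$.

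Define formal power series in $t$, with coefficients polynomial in $z=(z_1,\dots,z_m)$, by
\begin{align*}
g_i'&=\mu_i(1-g_i)+\Big[\lambda\beta_1\Big(\sum_{u=1}^mp_ug_u-1\Big)-\gamma_1\Big]g_i,& g_i(0)&=z_i,\quad 1\le i\le m,\\
g_0'&=\Big[\lambda\beta_0\Big(\sum_{u=1}^mp_ug_u-1\Big)-\gamma_0\Big]g_0,& g_0(0)&=1 .
\end{align*}
Substitution shows that $F(t,s)=g_0\prod_ig_i^{s_i}$ satisfies $\partial_tF=-\mathsf GF$ and $F(0,s)=z^s$. Hence
\begin{equation}\label{eq:branching}
g_0\prod_{i=1}^mg_i^{s_i}=\sum_{l\ge0}\frac{(-t)^l}{l!}\sum_{s'}\mathsf G^l(s,s')\,z^{s'} .
\end{equation}
Solve the equations coefficient by coefficient up to order $t^M$, discarding monomials of degree greater than $d$ in $z$. At most $(m+1)^d$ monomials remain, and $m\le L$. By \eqref{eq:branching}, we obtain $\mathsf G^l(s,s')$ for all $l\le M$ and $|s|,|s'|\le d$ in $L^{O(d)}$ arithmetic operations. Setting $z_1=\dots=z_m=\zeta$ and working up to order $\zeta^j$ gives $(\mathsf G^lf)(s)$ for $|s|\le d$ in the same way.

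The matrix $\mathsf H-\mathsf G$ has nonzero entries only between states of level at most $d$. Therefore the identity
\[
\mathsf H^lf=\mathsf G^lf+\sum_{u=0}^{l-1}\mathsf G^u(\mathsf H-\mathsf G)\mathsf H^{l-1-u}f
\]
is a closed recursion for the numbers $(\mathsf H^lf)(s)$ with $|s|\le d$.

It remains to bound the bit lengths. Let $\Theta$ be a common denominator of the entries of $\mathsf H$ and $\mathsf G$ and of the coefficients in the differential equations. It can be chosen with $O(L)$ bits. The $t^l$ coefficient of each $g_i$, multiplied by $l!\,\Theta^l$, is a polynomial with integer coefficients. Before this multiplication, the sum of the absolute values of its coefficients is $e^{O(l)}$, by comparison with an equation $y'=\mathrm{const}\cdot y^2$, $y(0)=1$. The entries of $\mathsf H^l$ and $\mathsf G^l$ that we use have denominator $\Theta^l$, and their rows have absolute sums $e^{O(l\log(l+1))}$. All numbers thus have bit length $O(L^{C'})$ with $C'$ absolute.
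\end{proof}

\section{Queues with a bend}\label{sec:lower}

In this section we prove Theorem~\ref{thm:main}(ii) and (iii). We begin with two lemmas whose proofs are deferred to the Appendix. The first describes what an oracle for $\pi_j$ lets us compute.

\begin{lemma}\label{lem:oracle}
Fix $j$, a nonempty set $J$, and an integer $e\ge0$, with $e=0$ if $j\ne0$. Let $\nu_i$, $i\in J$, be positive measures with rational masses on $Q^{-1}\ZZ\cap[1,2]$, where $Q$ is a positive integer. With an oracle for $\pi_j$, the number
\[
\int\partial_x^eR_J(\mu;0)\prod_{i\in J}\nu_i(d\mu_i)
\]
can be computed exactly. The time and the sizes $L$ of the queries are bounded by a polynomial of absolute degree in $Q$ and the bit length of the masses.
\end{lemma}

The second is a standard consequence of ETH; compare \cite{CHKX}.

\begin{lemma}\label{lem:eth}
Under ETH there are $\delta',k_0>0$ such that, for each fixed $k\ge k_0$, the existence of a clique of size $k$ in a graph with $v$ vertices cannot be decided in time $O(v^{\delta'k})$.
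\end{lemma}

Fix a bend $n\ge4$, and take $j=0$. For a number $x_0\ge0$ put
\[
\tc_i=c_i+x_0b_i,\qquad \Delta_i=\tc_{i+1}-\tc_i .
\]
Since $n$ is a bend, we can choose $x_0\in\{0,1\}$ so that
\begin{equation}\label{eq:x0}
\Delta_{n-1}\ne\Delta_n .
\end{equation}

\subsection{Passages between sets of jobs}\label{sec:passages}
In this subsection $x=x_0$, so that $E(B)=\tc_{|B|}+\mu(B)$. A \emph{passage} from $B$ to $B'$ adds the jobs of $B'\setminus B$ and removes those of $B\setminus B'$, one at a time and in any order that respects the capacity. Its weight is the product of a factor $b_l$ for each entry from level $l$ and a factor $1/E$ for each strictly intermediate set. Let $W(B,B')$ be the sum of these weights.

\begin{lemma}\label{lem:split}
Let $|B|=n$, and let $B'$ be obtained from $B$ by replacing a job of rate $u$ with two jobs of rates $u_1,u_2$. For any $x_0\ge0$, on the set where $E(B)=E(B')=0$ we have
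\[
W(B,B')=b_nW(B',B)=\frac{b_n(u+\Delta_n)}{(u_1+\Delta_n)(u_2+\Delta_n)}\,\Gamma(u),
\]
where
\begin{equation}\label{eq:Gamma}
\Gamma(u)=\frac{b_{n+1}}{u+\Delta_{n+1}}-\frac{2b_n}{u+\Delta_n}+\frac{b_{n-1}}{u+\Delta_{n-1}} .
\end{equation}
The first term is omitted if $n+1=N$. Under \eqref{eq:x0}, $\Gamma$ is not identically zero.
\end{lemma}

\begin{proof}
The two equations give $u=u_1+u_2+\Delta_n$. Put $v_i=u_i+\Delta_n$, so that $v_1+v_2=u+\Delta_n$. With $\{i,i'\}=\{1,2\}$, the passages from $B$ to $B'$ are as follows:
\[
\begin{array}{c|c|c}
\text{order of events}&\text{entry factors}&\text{intermediate values of }E\\ \hline
+u_i,\ +u_{i'},\ -u& b_nb_{n+1}& v_i,\quad u+\Delta_{n+1}\\
+u_i,\ -u,\ +u_{i'}& b_n^2& v_i,\quad -v_{i'}\\
-u,\ +u_i,\ +u_{i'}& b_{n-1}b_n& -(u+\Delta_{n-1}),\quad -v_{i'}
\end{array}
\]
Summing over $i$ and using $1/v_1+1/v_2=(u+\Delta_n)/(v_1v_2)$ gives the formula for $W(B,B')$. The reversed passages have the same intermediate sets, and their entry factors are $b_{n+1}$, $b_n$ and $b_{n-1}$. This gives $W(B',B)$. Under \eqref{eq:x0}, the residue of $\Gamma$ at $-\Delta_{n-1}$ is at least $b_{n-1}>0$.
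\end{proof}

If $|B|=\ell$, then $W(\emptyset,B)=b_0\cdots b_{\ell-1}W(B,\emptyset)$. Call the level $\ell$ \emph{good} if $W(B,\emptyset)$ does not vanish identically on the hyperplane $E(B)=0$.

\begin{lemma}\label{lem:good}
For any $x_0\ge0$, a level $\ell$ with $2\le\ell\le N$ is good if the word $(\tc_1,\Delta_1,\dots,\Delta_{\ell-1})$ is neither constant nor a palindrome of even length. Under \eqref{eq:x0}, at least one of the levels $n$ and $n+1$ is good.
\end{lemma}

\begin{proof}
For a word $\omega=(\omega_1,\dots,\omega_\ell)$ of real numbers, define
\[
Z(\omega)=\sum_{\rho}\ \prod_{i=1}^{\ell-1}\Big(\sum_{t\le i}(\omega_t+\mu_{\rho(t)})\Big)^{-1}
\qquad\text{on the hyperplane }\sum_{t\le\ell}(\omega_t+\mu_t)=0 .
\]
Here $\rho$ runs over the permutations of the $\ell$ jobs. For the word in the statement, $Z(\omega)=W(B,\emptyset)$.

Use $\mu_1,\dots,\mu_{\ell-1}$ as coordinates, and let $z_1$ be real. A denominator vanishes identically on $\{\mu_1=-z_1\}$ in only two cases. Either $i=1$, $\rho(1)=1$ and $\omega_1=z_1$, and the denominator is $\mu_1+z_1$. Or $i=\ell-1$, $\rho(\ell)=1$ and $\omega_\ell=z_1$, and it is $-(\mu_1+z_1)$. Thus
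\[
\operatorname*{Res}_{\mu_1=-z_1}Z(\omega)=\mathbf 1\{\omega_1=z_1\}\,Z(\omega_2,\dots,\omega_\ell)-\mathbf 1\{\omega_\ell=z_1\}\,Z(\omega_1,\dots,\omega_{\ell-1}),
\]
where the right side involves the jobs $2,\dots,\ell$.

Now regard distinct real numbers as noncommuting letters, and write $[X,Y]=XY-YX$. The last display is also the recursion for the coefficient of $\omega$ in $[z_1,Y]$. Let $(z_1,\dots,z_\ell)$ be a rearrangement of $\omega$. Taking residues successively at $\mu_1=-z_1,\dots,\mu_{\ell-1}=-z_{\ell-1}$ therefore yields the coefficient of $\omega$ in
\[
[z_1,[z_2,\dots,[z_{\ell-1},z_\ell]\dots]] .
\]
These brackets span the Lie polynomials that have the same letters, with the same multiplicities, as $\omega$. The theorem of Duchamp and Thibon \cite{DT} states that a word of length at least two has coefficient zero in every Lie polynomial over $\QQ$ if and only if it is a power of one letter or a palindrome of even length. So for every other word, some iterated residue of $Z(\omega)$ is nonzero. This proves the first assertion.

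Under \eqref{eq:x0}, the word of length $n+1$ ends in two different letters. If it is not a palindrome of even length, then $n+1$ is good. If it is, then it also begins with two different letters. The word of length $n$ is then nonconstant and of odd length, so $n$ is good.
\end{proof}

\subsection{A chain of sets and its multiple pole}\label{sec:chain}
Put $k=n-1$. We start from a set $B_0^+$ of $n+1$ jobs: a \emph{ballast}, a \emph{head}, and one job in each of $k$ numbered \emph{registers}. For each pair $1\le i<i'\le k$, in lexicographic order, we perform four steps, which act on the registers $i,i',i,i'$. There are $T=2k(k-1)$ steps, and consecutive steps act on different registers.

In step $t$, the head and the job in the register concerned are first replaced by one new job, the \emph{carrier}. This gives a set $B_t^-$ of size $n$. The carrier is then replaced by a new head and a new job for that register. This gives a set $B_t^+$ of size $n+1$.

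A \emph{chain} is the sequence $B_0^+,B_1^-,B_1^+,\dots,B_T^-,B_T^+$, from which the first set, the last set, or both may be deleted. We denote its sets by $B_0,\dots,B_K$ and their union by $J$. It has the following properties.
\begin{itemize}
\item[(C1)] The ballast lies in every set. Each set has a \emph{private} job, its head or carrier, which lies in no other set. The sets containing any given job are consecutive.
\item[(C2)] Consecutive sets are related as in Lemma~\ref{lem:split}, so their symmetric difference has three elements. Any two nonconsecutive sets have a symmetric difference of at least four elements.
\end{itemize}
To see the last claim, note that two nonconsecutive sets differ in their two private jobs. In addition, either some register holds different jobs in the two sets, or both sets have size $n$ and their empty registers are different.

Let $y$ be the vector of rates of the nonprivate jobs. For each $x$, the quantities $E(B_0),\dots,E(B_K),y$ are affine coordinates for $\mu$. Let $\cF$ be the affine space on which $E(B_0)=\dots=E(B_K)=0$ for $x=x_0$. It is parametrized by $y$, and the following holds.
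\begin{itemize}
\item[(C3)] No rate $\mu_i$ is constant on $\cF$. The rates of the jobs of $B_t$ range over the whole hyperplane $E(B_t)=0$. If $B$ is not in the chain, then $E(B)$ does not vanish identically on $\cF$.
\end{itemize}
The first two claims hold because $y$ is free and each private rate depends on the rate of the ballast. For the third, suppose that $E(B)$ vanishes on $\cF$. Then $\mathbf 1_B$ is a linear combination of the $\mathbf 1_{B_t}$. The private jobs show that each coefficient is $0$ or $1$, and the ballast shows that at most one of them is $1$. Since $E(\emptyset)>0$, the set $B$ is in the chain.

Let $D(\mu;x)$ be the product of $E(B)^{2|J|+1}$ over all sets $B\subset J$ with $|B|\le N$ that are not in the chain. Then
\begin{equation}\label{eq:P}
D(\mu;x)R_J(\mu;x)=P\big(E(B_0),\dots,E(B_K),y,x\big)
\end{equation}
for some $P\in\QQ[\xi_0^{\pm1},\dots,\xi_K^{\pm1},y,x]$. Call a monomial in $\xi$ and $y$ \emph{polar} if every $\xi_t$ has a negative exponent in it. Let $\cN$ be the span of the nonpolar monomials. It is stable under each $\partial/\partial\xi_t$.

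\begin{prop}\label{prop:pole}
Let $j=0$ and assume \eqref{eq:x0}. Put $\ell=n$ if $n$ is good, and $\ell=n+1$ otherwise. For the chain with $|B_0|=|B_K|=\ell$, we have $P(\xi,y,x_0)\notin\cN$.
\end{prop}

\begin{proof}
A term of $R_J$ whose denominator omits some $E(B_t)$ contributes an element of $\cN$. This covers the terms of \eqref{eq:R} with $J'\ne J$, and the histories of $J$ that miss a set of the chain.

Consider a history that visits every $B_t$. Each job is present during a single interval, and this interval contains a visit to the chain. Hence no job both enters and leaves between two successive visits, before the first visit, or after the last one. In particular, two successive visits are to different sets. No set can be revisited later either, since its private job would be present at the intervening visits.

The history therefore visits the chain in some order $C_0,\dots,C_K$, each set once, and it moves by passages. Counting entries and departures, we get
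\begin{equation}\label{eq:count}
|C_0|+\sum_{t=1}^K|C_{t-1}\triangle C_t|+|C_K|=2|J|=|B_0|+3K+|B_K| .
\end{equation}
The second equality follows from (C1) and (C2).

The total weight of these histories is $\Phi/\prod_tE(B_t)$, where the denominators of $\Phi$ involve only sets outside the chain. Thus $D\Phi$ is a polynomial, and $P(\xi,y,x_0)$ has a polar monomial exactly when $D\Phi$ does not vanish identically on $\cF$. By (C3), it suffices to prove this for $\Phi$.

The contribution of an order $C_0,\dots,C_K$ to $\Phi$ has the factor $W(\emptyset,C_0)W(C_K,\emptyset)$. Indeed, by (C1), no set of the chain is a proper subset of another, so all initial and final passages are allowed. If $\ell=n+1$, then level $n$ is not good, and orders with an end of size $n$ contribute zero on $\cF$. In either case we may assume that $|C_0|,|C_K|\ge\ell$. Then \eqref{eq:count} and (C2) force the order to be $B_0,\dots,B_K$ or its reverse.

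A passage between consecutive sets meets no other set of the chain, again by (C1). The two orders contribute equally, because reversing a history that ends at $\emptyset$ preserves the weight \eqref{eq:weight}. Hence, on $\cF$,
\[
\Phi=\frac{2c_0}{E(\emptyset)^2}\,\prod_{i\in J}\mu_i\cdot W(\emptyset,B_0)\prod_{t=1}^KW(B_{t-1},B_t)\cdot W(B_K,\emptyset).
\]
By Lemmas~\ref{lem:split} and \ref{lem:good} and by (C3), every factor is a nonzero rational function of $y$.
\end{proof}

The oracle gives access to derivatives at $x=0$, so we transfer the conclusion to that point. Since $P$ is a polynomial in $x$, there is a least $e\ge0$ with $\partial_x^eP(\xi,y,0)\notin\cN$. If $x_0=0$, then $e=0$. From now on put $\xi_t=c_{|B_t|}+\mu(B_t)$, and define
\begin{equation}\label{eq:Pstar}
P_*(\mu)=\partial_x^e(DR_J)(\mu;0)=\Big(\partial_x+\sum_tb_{|B_t|}\partial_{\xi_t}\Big)^eP(\xi,y,0).
\end{equation}
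By the minimality of $e$, the difference $P_*-\partial_x^eP(\xi,y,0)$ lies in $\cN$. So $P_*$ is a Laurent polynomial with a polar monomial. It depends only on the queue, on $\kappa$ and on $n$, and may be built into an algorithm.

\subsection{Counting cliques}\label{sec:cliques}
Let $G$ be a simple graph on $[v]$ with at least one edge. We give each job $i$ a finite set $\cS_i\subset\ZZ^3$ of admissible values. In each entry below, $g$ and $h$ range over $[v]$.

The ballast has the values $(-u,0,0)$ with $1\le u\le kv$. The first head has the value $0$, and the first job in each register has the values $(g,0,0)$. In the four steps for a pair $i<i'$, the new jobs have the following values:
\[
\begin{array}{c|c|l|l}
\text{step}&\text{register}&\text{new head}&\text{new register job}\\ \hline
1&i&(0,g,0)&(g,-g,0)\\
2&i'&(0,g,h),\ \ gh\text{ an edge of }G&(h,0,-h)\\
3&i&(0,0,h)&(g,0,0)\\
4&i'&(0,0,0)&(h,0,0)
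\end{array}
\]
The values of a carrier are the sums of admissible values of the two jobs it replaces. Call $z\in\prod_{i\in J}\cS_i$ \emph{balanced} if $z(B_t):=\sum_{i\in B_t}z_i=0$ for every $t$.

\begin{lemma}\label{lem:cliques}
For every chain, the number of balanced vectors is $k!$ times the number of cliques of size $k$ in $G$.
\end{lemma}

\begin{proof}
First take the chain with nothing deleted. Let the registers start with the values $(g_1,0,0),\dots,(g_k,0,0)$. The equation for $B_0^+$ determines the ballast. The other equations say that every replacement preserves the sum of the values.

Consider the four steps for $i<i'$, and suppose that before them the head has the value $0$ and the registers have their initial values. Heads have first coordinate zero, so each register keeps its first coordinate. The table then determines the new register values, and the successive heads must be
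\[
(0,g_i,0),\qquad(0,g_i,g_{i'}),\qquad(0,0,g_{i'}),\qquad 0 .
\]
These are admissible exactly when $g_ig_{i'}$ is an edge. After the four steps, the head and the registers are as before. Thus balanced vectors correspond bijectively to tuples $(g_1,\dots,g_k)$ of pairwise adjacent vertices.

The value of the first carrier determines the values of the two jobs it replaces. When the earlier equations hold, the last carrier has the value $(g_k,0,0)$, which splits admissibly in exactly one way. Deleting an end of the chain therefore does not change the count.
\end{proof}

We encode $(z^{(1)},z^{(2)},z^{(3)})$ by the integer $z^{(1)}+Yz^{(2)}+Y^2z^{(3)}$, where $Y=3k(k+2)v$. This is injective on each $\cS_i$, and it preserves the truth of each equation $z(B_t)=0$. We may thus regard each $\cS_i$ as a set of integers of absolute value $O(v^3)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) and (iii)]
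Let $X$ be the number of balanced vectors. For $w\in(1,2)^J$ consider
\[
\Psi_w(\varepsilon)=\sum_{z\in\prod_i\cS_i}P_*(w+\varepsilon z).
\]
This is a rational function of $\varepsilon$. Let $\psi(w)$ be the constant term of its Laurent expansion at $\varepsilon=\infty$.

\smallskip
\emph{Step 1: $X$ is a fixed linear combination of values of $\psi$.}
At the point $w+\varepsilon z$, the coordinate $\xi_t$ equals $\xi_t(w)+\varepsilon z(B_t)$. If $z$ is balanced, then $P_*(w+\varepsilon z)$ is a polynomial in $\varepsilon$ with constant term $P_*(w)$. If $z(B_t)\ne0$ for some $t$, then for every integer $\alpha$,
\[
\big(\xi_t+\varepsilon z(B_t)\big)^\alpha=\sum_{l\ge0}\binom\alpha l\,\xi_t^l\,\big(\varepsilon z(B_t)\big)^{\alpha-l}
\]
contains no negative power of $\xi_t$. As Laurent polynomials in the coordinates of $w$, we therefore have
\begin{equation}\label{eq:psi}
\psi-X\,P_*\in\cN .
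\end{equation}

Taking the constant term preserves the total degree of a monomial in $(\xi,y)$. It turns an exponent $\alpha$ into exponents that are at least $\min(\alpha,0)$. Hence $\psi$ lies in a finite-dimensional space of Laurent polynomials that does not depend on $G$. An element of this space that vanishes at all rational points of $(1,2)^J$ is zero. So each of its coefficients is a fixed rational linear combination of its values at finitely many fixed rational points. Apply this to a polar monomial of $P_*$. By \eqref{eq:psi}, $X$ is determined by $\psi(w)$ at $O(1)$ fixed rational points $w$.

\smallskip
\emph{Step 2: computation of $\psi(w)$.}
A denominator of $\Psi_w$ is a fixed power of
\[
\prod_{t=0}^K\ \prod_{|u|\le U}\big(\xi_t(w)+u\varepsilon\big),
\]
where $U=O(v^3)$ bounds all the integers $|z(B_t)|$. The corresponding numerator has degree $O(v^3)$. It can be interpolated from the values of $\Psi_w$ at $\varepsilon=1/s$ for $O(v^3)$ consecutive integers $s=O(v^3)$. We take these integers large enough that all rates $w_i+z_i/s$ lie in $[1,2]$. For each $s$, the rates have a common denominator $Q=O(v^3)$.

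By \eqref{eq:Pstar} and the Leibniz rule, $P_*$ is a fixed linear combination of functions $\prod_i\mu_i^{\alpha_i}\cdot\partial_x^{e'}R_J(\mu;0)$ with $e'\le e$. The sum of such a function over $z$ is the integral of Lemma~\ref{lem:oracle} for the measures
\[
\nu_i=\sum_{u\in\cS_i}(w_i+u/s)^{\alpha_i}\,\delta_{w_i+u/s} .
\]
We thus obtain $\Psi_w$ exactly, and then $\psi(w)$ by polynomial division. The time and the query sizes are $O(v^C)$ with $C$ absolute. Together with Lemma~\ref{lem:cliques}, this proves (ii).

\smallskip
Suppose now that $\pi_0$ can be computed in time $O(L^{\delta n})$. By (ii), cliques of size $n-1$ can be counted in time $O(v^{C+C\delta n})$. For $\delta=\delta'/(2C)$ and $n$ larger than an absolute constant, this contradicts Lemma~\ref{lem:eth}. This proves (iii).

Finally, $d<\infty$ exactly when $N<\infty$ or \eqref{eq:solvable} holds. If $d=\infty$, there are arbitrarily high bends, and (iii) excludes every polynomial running time.
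\end{proof}

\section{The Erlang loss queue with random resetting}\label{sec:erlang}

Poisson arrivals see the stationary distribution, so $\pi_r$ is the fraction of jobs that are refused. Theorem~\ref{thm:main} bounds the cost of $\pi_0$ from below. A small change in the argument gives the same bound for $\pi_r$.

\begin{proof}[Proof of Theorem~\ref{thm:erlang}]
The upper bound follows from Theorem~\ref{thm:main}(i), since $d\le r$.

For the lower bound let $r\ge5$, and take $n=r-1$, $j=r$ and $x_0=0$. Here $\tc_i=\kappa$, $b_i=1$ for $i<r$, and $b_r=0$. Condition \eqref{eq:x0} fails, but the two nonvanishing statements we need hold directly. Formula \eqref{eq:Gamma} gives $\Gamma(u)=-1/u$. Level $n$ is good by the first assertion of Lemma~\ref{lem:good}, since its word is $(\kappa,0,\dots,0)$.

Take the chain with $|B_0|=r-1$ and $|B_K|=r$, and define $P$ by \eqref{eq:P}. As in the proof of Proposition~\ref{prop:pole}, only the histories of $J$ that visit the whole chain matter. Each of them visits the chain in some order $C_0,\dots,C_K$, each set once. No job enters after the last visit, and the history ends at the top level $r$. Hence it ends at $C_K$, and $|C_K|=r$. Identity \eqref{eq:count} still holds, and together with $|C_0|\ge r-1$ and (C2) it forces the order $B_0,\dots,B_K$. On $\cF$ we therefore have
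\[
\Phi=\prod_{i\in J\setminus B_K}\mu_i\cdot W(\emptyset,B_0)\prod_{t=1}^KW(B_{t-1},B_t),
\]
since $c_r=E(\emptyset)=\kappa$. Every factor is nonzero, so $P(\xi,y,0)\notin\cN$.

Thus \eqref{eq:Pstar} applies with $e=0$, and Lemma~\ref{lem:oracle} is available for $j=r$. The argument of Section~\ref{sec:cliques} now counts the cliques of size $r-2$ in time $O(v^C)$, using an oracle for $\pi_r$. Lemma~\ref{lem:eth} completes the proof.
\end{proof}

\section{Concluding Remarks}

The number $\pi_j/\kappa$ is the Laplace transform, at $\kappa$, of the probability that the queue without resetting, started empty, is at level $j$ at time $t$. Our theorems therefore also classify, under ETH, the complexity of these transforms.

Several questions remain open. First, the constants in the upper and lower exponents do not match. Second, our reduction is polynomial only for a fixed bend, and we do not know whether the Erlang blocking probability with resetting is \#P-hard when $r$ is part of the input. Third, other insensitive disciplines, such as preemptive last-come first-served, are outside our class, as are networks.

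\section{Appendix: Additional Proofs}\label{sec:app}

\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
All polynomials bounding the cost below have absolute degree.

\smallskip
\emph{Step 1: from $I$ to small arrival rates.}
Fix a service law, and write $f(\lambda)=\pi_j$. By Lemma~\ref{lem:series} and Cauchy's estimate,
\begin{equation}\label{eq:cauchy}
|f^{(l)}(\lambda)|/l!\le2(4/\kappa)^l,\qquad\lambda\ge0 .
\end{equation}
Choose a rational $\eta\in(0,\kappa/16]$ such that $I$ contains $[t\eta,(t+1)\eta]$ for some integer $t$. Interpolate $f$ at $M+1$ equally spaced points of an interval $[u,u+\eta]$ with $u\ge\eta$, and evaluate the interpolant on $[u-\eta,u]$. By \eqref{eq:cauchy}, the interpolation error is at most $2(8\eta/\kappa)^{M+1}\le2^{-M}$. Errors in the data are amplified by at most
\[
\sum_{i=0}^M\frac{(2\eta)^M}{(\eta/M)^M\,i!\,(M-i)!}=\frac{(4M)^M}{M!}\le 12^M .
\]
So $M$ binary digits at any rational points of $[u-\eta,u]$ can be obtained from $O(M)$ digits at $O(M)$ points of $[u,u+\eta]$. Repeating this $t=O(1)$ times, we can evaluate $f$ on $[0,\eta]$ to $M$ digits in polynomial time.

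\smallskip
\emph{Step 2: exact Taylor coefficients.}
Let $q$ be fixed, and let $\nu$ be a probability measure with rational masses on $Q^{-1}\ZZ\cap[1,2]$. By \eqref{eq:cauchy}, the $q$th divided difference of $f$ at the points $0,2^{-M},\dots,q2^{-M}$ is within $O(2^{-M})$ of $A_q(\nu)$. Step~1 computes it to that accuracy in polynomial time.

Each term of $R_{[q]}(\mu;0)$ has at most $2q+1$ factors in its denominator. Each factor is one of the $O(Q)$ numbers $c_l+u/Q$ with $0\le l\le\min(q,N)$ and $0\le u\le2qQ$. By \eqref{eq:taylor}, we can therefore compute a positive integer of polynomial bit length whose product with $A_q(\nu)$ is an integer. Rounding then gives $A_q(\nu)$ exactly. Formula \eqref{eq:taylor} is homogeneous in $\nu$, so the same holds for positive measures of any rational total mass.

\smallskip
\emph{Step 3: polarization.}
Since $R_{[q]}$ is symmetric,
\[
\int R_{[q]}(\mu;0)\prod_{i=1}^q\nu_i(d\mu_i)=\sum_{\emptyset\ne J'\subset[q]}(-1)^{q-|J'|}A_q\Big(\sum_{i\in J'}\nu_i\Big).
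\]
This proves the lemma for $e=0$.

\smallskip
\emph{Step 4: derivatives in $x$.}
Let $j=0$ and $q=|J|+e$. Add $e$ jobs with a common rate $\zeta$, and put
\[
F(\zeta)=\int R_{[q]}(\mu,\zeta,\dots,\zeta;0)\prod_{i\in J}\nu_i(d\mu_i).
\]
This is a rational function of $\zeta$. A denominator is the product of $(c_l+u/Q+t\zeta)^{2q+1}$ over $l$ and $u$ as above and $0\le t\le e$. It is positive at $\zeta=0$, because $\kappa>0$. The corresponding numerator has degree $O(Q)$.

By Step~3, we can compute $F$ at every point of $(Q')^{-1}\ZZ\cap[1,2]$, where $Q'$ is a sufficiently large constant multiple of $Q$. Interpolation gives $F(0)$. For $j=0$ every job of a history leaves, so $S_{J'}$ vanishes whenever $J'$ contains a job of rate zero. Hence, by \eqref{eq:R},
\[
R_{[q]}(\mu,0,\dots,0;0)=\sum_{J'\subset J}\partial_x^{\,e+|J\setminus J'|}S_{J'}(\mu;0)=\partial_x^eR_J(\mu;0).
\]
Thus $F(0)$ is the required number.
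\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:eth}]
By \cite{IPZ}, ETH implies that, for some $\epsilon>0$, $3$-colorability of graphs with $\ell$ vertices cannot be decided in time $O(3^{\epsilon\ell})$. Split the vertices of such a graph into $k$ groups of size at most $\lceil\ell/k\rceil$. Form a new graph whose vertices are the proper $3$-colorings of the individual groups. Join two of them if they color different groups and their union is proper.

The new graph has $v\le k3^{\lceil\ell/k\rceil}$ vertices and can be built in time $O(3^{3\ell/k})$. It has a clique of size $k$ exactly when the original graph is $3$-colorable. The lemma follows with $\delta'=\epsilon$ and $k_0=3/\epsilon$.
\end{proof}

\end{document}
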